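\documentclass[conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Wb}{\overline W}
\newcommand{\Pm}{P_{\max}}
\newcommand{\MPC}{\textup{MPC}}
\newcommand{\KL}{\textup{KL}}
\newcommand{\Rw}{\textup{Regret}_{\textup{win}}}
\newcommand{\Rp}{\textup{Regret}_{\textup{pol}}}
\allowdisplaybreaks

\begin{document}
\title{On the Exact Minimax Regret of Online LQR Control\\ with Predictions of Unknown Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what an online linear quadratic regulator (LQR) must pay for not knowing how far ahead its predictions can be trusted. The plant is known and stabilizable. The cost matrices vary adversarially between positive definite bounds and are revealed $\Wb$ steps ahead. The disturbances and their predictions are arbitrary bounded sequences. The benchmark is model predictive control (MPC) with the best window in hindsight. Under a nondegeneracy condition on the plant, the minimax regret over $T$ steps is $(c+o(1))\ln\min\{\Wb,\ln T\}$ as $\Wb,T\to\infty$. The same constant governs competition with $N$ arbitrary policies: for a Riccati terminal weight, the minimax regret is $(c+o(1))\ln N$ as $N$, $\Wb$ and $T/\ln N$ grow. We give a variational formula for $c$, and a closed form for scalar time-invariant problems. The controller attaining $c$ comes from an existence argument. For the best-window problem, an explicit algorithm attains the same order.
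\end{abstract}

\section{Introduction}

In the online linear quadratic regulator (LQR) problem, a controller incurs the cost
\begin{equation}\label{eq:lqr}
\begin{aligned}
&J=\sum_{t=1}^{T-1}(x_t^\top Q_tx_t+u_t^\top R_tu_t)+x_T^\top Q_Tx_T,\\
&x_{t+1}=Ax_t+B_uu_t+B_dd_t,
\end{aligned}
\end{equation}
while the weights $Q_t,R_t$ and the disturbances $d_t$ are disclosed gradually. Model predictive control (MPC) with window $W$ plans $W$ steps ahead and treats the predictions $d_{i|t}$ of the disturbances as if they were true. Zhang, Li and Li \cite{zll} bounded its dynamic regret by two terms. One falls exponentially with $W$, and the other accumulates the prediction errors inside the window. They proposed to select $W$ by balancing the two. This rule needs the errors, which are known only afterwards, and it optimizes a bound rather than the cost. The question behind it is the subject of this paper: \textit{how close can an online controller come to MPC with the window that turns out to be best?}

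The guarantees for a fixed window in \cite{yu,zll} have been extended to time-varying, constrained and nonlinear systems \cite{lin21,lin22}. Less is known about adapting to the quality of the predictions. In \cite{tli}, a scalar trust parameter is tuned online, with competitive ratio guarantees. The closest work is \cite{gaps}, which obtains $O(\sqrt T)$ regret for continuous MPC parameters under convexity, and regret of order $T^{2/3}$ by a bandit method for finite sets of policies such as a set of windows.

In the broader literature on policy regret, the regret against linear controllers is $\tilde O(\sqrt T)$ for convex costs \cite{agarwal} and polylogarithmic for quadratic or strongly convex costs \cite{fs,sim}. Benchmark policies run on the realized disturbances are studied for convex costs in \cite{xu}. These results concern rates. Exact optima are known for the competitive ratio against the clairvoyant controller \cite{gh,slh}. Sharp constants for regret against $N$ experts are classical for prediction without dynamics \cite{vovk,hkw}, and a fixed feedback delay is treated in \cite{wo}. To our knowledge, no such constant was known for LQR, where the loss of an action depends on the whole future.

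\textbf{Contribution.} We consider the model of \cite{zll} with disturbances and predictions in the unit ball and a preview of $\Wb$ steps. For nondegenerate plants (Assumption~\ref{as:nd}), the minimax regret against the best window is
$$(c+o(1))\ln\min\{\Wb,\ln T\}\qquad(\Wb,T\to\infty),$$
with $c$ defined in \eqref{eq:c} (Theorem~\ref{thm:win}). With a long preview, the price of not knowing the window is thus asymptotic to $c\ln\ln T$.

This rests on a general result. For every stabilizable plant, with the Riccati terminal weight $\Pm$, the minimax regret against $N$ arbitrary policies is $(c+o(1))\ln N$ as $N,\Wb,T/\ln N\to\infty$ (Theorem~\ref{thm:pol}). The policies need not be linear or stabilizing. This carries the sharp square-loss theory of \cite{vovk,hkw} over to control with time-varying costs.

The controller that attains $c$ is not constructed explicitly. Algorithm~\ref{alg} attains the order of Theorem~\ref{thm:win} by simulating $O(\ln T)$ copies of MPC (Theorem~\ref{thm:alg}). For scalar time-invariant problems we evaluate $c$, and show in the nondegenerate case that every rule that switches among windows has regret $\Omega(\sqrt T)$.

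\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, $\KL$ for relative entropy, and $\E_t$ for expectation given $\cF_t$. The letter $C$ denotes constants that may change from line to line. They depend only on the \textit{plant data}: $A,B_u,B_d,x_1$ and the bounds in Assumption~\ref{as:bd}.

\section{Problem Setup and Preliminaries}
\subsection{Problem Formulation: Online LQR with Untrusted Predictions}

In \eqref{eq:lqr}, $x_t\in\R^n$ and $u_t\in\R^{n_u}$, and the plant data are known.

\begin{assump}\label{as:st}
$(A,B_u)$ is stabilizable.
\end{assump}
\begin{assump}\label{as:bd}
For $t\le i<T$, we have $\|d_t\|\le1$, $\|d_{i|t}\|\le1$, and
$$0\prec Q_{\min}\preceq Q_t\preceq Q_{\max},\quad 0\prec R_{\min}\preceq R_t\preceq R_{\max}.$$
\end{assump}

Both assumptions are in force throughout. No relation between $d_{i|t}$ and $d_i$ is assumed. Let $\Pm$ be the stabilizing solution of the algebraic Riccati equation for $(Q_{\max},R_{\max})$, let $K_{\max}$ be its gain, and put $F=A-B_uK_{\max}$. The terminal weight is a fixed matrix with $Q_{\min}\preceq Q_T\preceq\Pm$. Step $t$ proceeds as follows:
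\begin{itemize}
\item the data $\{Q_i,R_i,d_{i|t}\}$ for $t\le i\le\min\{t+\Wb,T-1\}$ are announced;
\item the controller chooses $u_t$, possibly at random;
\item $d_t$ is revealed and the state moves to $x_{t+1}$.
\end{itemize}
Let $\MPC_W$ be the controller of \cite{zll} with window $W$, recalled in Section~\ref{sec:mpc}. The minimax regret against the best window is
$$\Rw(T,\Wb)=\inf_\pi\sup\Big[\E J(\pi)-\min_{0\le W\le\Wb}J(\MPC_W)\Big].$$
The infimum is over online controllers, and the supremum is over all sequences of weights, disturbances and predictions.

We also consider a more general game. Before $u_t$ is chosen, the adversary announces the inputs $u_t^1,\dots,u_t^N$ of $N$ competing policies. Each policy drives its own copy of \eqref{eq:lqr}, and its inputs are unrestricted. Replacing the benchmark by $\min_jJ(u^j)$, and including these inputs in the supremum, defines $\Rp(T,\Wb,N)$.

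The next assumption is used only in the lower bound for windows.

\begin{assump}\label{as:nd}
$A$ is invertible, $B_u\ne0$, and $(F^\top,\Pm B_d)$ is controllable.
\end{assump}

The last condition holds, for example, if $B_d$ has full row rank. Some such assumption is necessary: when $A=0$, all windows $W\ge1$ give the same controller.

\subsection{Preliminaries: Optimal Offline Controller}

Fix a time interval $[t_0,r)$ and a terminal matrix $P_r$ with $Q_{\min}\preceq P_r\preceq\Pm$. Define backwards in time
\begin{align*}
H_t&=R_t+B_u^\top P_{t+1}B_u,\qquad K_t=H_t^{-1}B_u^\top P_{t+1}A,\\
P_t&=Q_t+A^\top P_{t+1}(A-B_uK_t).
\end{align*}
Let $\Phi(j,i)=(A-B_uK_{j-1})\cdots(A-B_uK_i)$ and $\Phi(i,i)=I$. Set
\begin{equation}\label{eq:hy}
\begin{aligned}
h_t&=\sum_{i=t}^{r-1}\Phi(i+1,t+1)^\top P_{i+1}B_dd_i,\\
y_t&=H_t^{-1/2}B_u^\top h_t .
\end{aligned}
\end{equation}
Let $\rho\in(0,1)$ be the larger of $1/2$ and $\sqrt{1-\lambda_{\min}(Q_{\min})/\lambda_{\max}(\Pm)}$. The following facts are standard \cite{am,zll}.

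\begin{prop}\label{prop:off}
(a) $Q_{\min}\preceq P_t\preceq\Pm$ and $\Phi(j,i)^\top P_j\Phi(j,i)\preceq\rho^{2(j-i)}P_i$. Hence $\|\Phi(j,i)\|\le C\rho^{j-i}$ and $\|h_t\|\le C$.

(b) Changing $P_r$ within its bounds changes $P_t$ by at most $C\rho^{2(r-t)}$.

(c) For the terminal cost $x^\top P_rx+2q^\top x$, the optimality conditions are the dynamics together with
\begin{equation}\label{eq:kkt}
\begin{gathered}
R_tu_t+B_u^\top p_{t+1}=0,\quad p_t=Q_tx_t+A^\top p_{t+1},\\
p_r=P_rx_r+q.
\end{gathered}
\end{equation}
With $h_t^q=h_t+\Phi(r,t+1)^\top q$, they imply
\begin{equation}\label{eq:sol}
\begin{aligned}
u_t&=-K_tx_t-H_t^{-1}B_u^\top h^q_t,\\
p_t&=P_tx_t+(A-B_uK_t)^\top h^q_t .
\end{aligned}
\end{equation}
\end{prop}

We also use the regret formula of \cite[Lemma 1]{zll}; see also \cite{fs}. It holds along every input sequence.

\begin{lemma}[Regret Formula \cite{zll}]\label{lem:formula}
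Take the interval $[1,T)$ with $P_T=Q_T$, and let $v_t=-H_t^{1/2}(u_t+K_tx_t)$. If $J^*$ is the optimal cost in hindsight, then
$$J-J^*=\sum_{t=1}^{T-1}\|v_t-y_t\|^2 .$$
\end{lemma}

\section{Model Predictive Control}\label{sec:mpc}

At time $t$, $\MPC_W$ solves the offline problem on $[t,r)$ with $r=\min\{t+W+1,T\}$ and with $d_{i|t}$ in place of $d_i$. It then applies the first input. As in \cite{zll}, the terminal matrix is $\Pm$ if $t+W<T$ and $Q_T$ otherwise. Part (a) below is the stability result of that paper.

\begin{prop}\label{prop:mpc}
(a) The closed-loop transition matrix of $\MPC_W$ over $k$ steps has norm at most $C\rho^k$. Its states and inputs are bounded by $C$.

(b) If $W\le W'$, then $|J(\MPC_W)-J(\MPC_{W'})|\le CT\rho^W$.
\end{prop}

By (b), up to an additive constant it suffices to compete with the windows $0,\dots,W_T$, where
$$W_T=\min\{\Wb,\lceil\ln T/\ln(1/\rho)\rceil\}.$$
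Algorithm~\ref{alg} simulates these controllers and tracks a weighted average of their trajectories. It combines exponential weights \cite{cbl} with tracking of simulated trajectories, in the spirit of \cite{xu}. We claim no novelty for this structure.

\begin{algorithm}[htbp]
\caption{MPC with Averaged Windows}\label{alg}
\begin{algorithmic}
\REQUIRE plant data, $T$, $\Wb$, step size $\eta$
\STATE Set $w_1(W)\propto\frac1{(W+1)(W+2)}$ for $0\le W\le W_T$.
\FOR{$t=1,\dots,T-1$}
\STATE Simulate the state and input $(x_t^W,u_t^W)$ of each $\MPC_W$.
\STATE Let $(\bar x_t,\bar u_t)$ be their average under $w_t$.
\STATE Apply $u_t=\bar u_t-K_{\max}(x_t-\bar x_t)$.
\STATE Set $w_{t+1}(W)\propto w_t(W)e^{-\eta\psi_t(x_t^W,u_t^W)}$, where $\psi_t(x,u)=x^\top Q_tx+u^\top R_tu$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Minimax Regret Analysis}

We first define the constant. An \textit{experiment} of length $L$ consists of:
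\begin{itemize}
\item deterministic weights $\{Q_t,R_t\}_{t=1}^L$ obeying Assumption~\ref{as:bd};
\item a finite probability space with a filtration $\cF_1\subset\dots\subset\cF_{L+1}$;
\item $\cF_{t+1}$-measurable disturbances with $\|d_t\|\le1$;
\item $\cF_t$-measurable vectors $a_t\in\R^{n_u}$, not all almost surely zero.
\end{itemize}
Compute $y_t$ from \eqref{eq:hy} on $[1,L+1)$ with terminal matrix $\Pm$, and set
\begin{equation}\label{eq:c}
c=2\sup_{\text{experiments}}\frac{\E\big[\big(\sum_ta_t^\top(y_t-\E_ty_t)\big)^2\big]}{\E\sum_t\|a_t\|^2}.
\end{equation}
Appendix~\ref{ap:var} shows that
\begin{equation}\label{eq:cbound}
c\le2\lambda_{\max}(\Pm)\|B_d\|^2(1-\rho)^{-3}.
\end{equation}

\begin{theorem}[Best Window]\label{thm:win}
Under Assumptions~\ref{as:st}--\ref{as:nd}, $c>0$ and
$$\Rw(T,\Wb)=(c+o(1))\ln\min\{\Wb,\ln T\}$$
as $\min\{\Wb,T\}\to\infty$. The upper bound does not need Assumption~\ref{as:nd}.
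\end{theorem}

\begin{theorem}[$N$ Policies]\label{thm:pol}
Let Assumptions~\ref{as:st} and \ref{as:bd} hold, and let $Q_T=\Pm$. There are $W_0,C_0$, depending only on the plant data, such that for all $T$, $N$ and $\Wb\ge W_0$,
$$\Rp(T,\Wb,N)\le\big(c+C_0\Wb^{-1/2}\big)\ln N .$$
If the weights are known in advance, the bound is $c\ln N$. Conversely, as $N\to\infty$ and $T/\ln N\to\infty$,
$$\Rp(T,\Wb,N)\ge(c-o(1))\ln N,$$
even if the weights are known in advance.
\end{theorem}

\begin{theorem}[Explicit Algorithm]\label{thm:alg}
Under Assumptions~\ref{as:st} and \ref{as:bd}, there are $\eta,\alpha>0$, depending only on the plant data, such that for all $T\ge2$, all $W\le\Wb$ and all sequences,
$$J(\textup{Alg.~\ref{alg}})\le J(\MPC_W)+\alpha\ln\big(2+\min\{W,\ln T\}\big).$$
\end{theorem}

The upper bounds are achieved by deterministic controllers on every sequence, so they also hold against adaptive adversaries. The lower bounds hold for randomized controllers and oblivious adversaries.

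\vspace{4pt}
\noindent\textbf{Constant $c$:} Suppose that the weights are known, and that the controller is optimized for a law $\mu$ while the data follow $\nu$. Lemma~\ref{lem:ent} below bounds its excess cost by $c\,\KL(\nu\|\mu)$. No smaller constant works for all such models, since it would contradict the lower bound in Theorem~\ref{thm:pol}. So $c$ is the worst-case control cost of one nat of information about the future.

\vspace{4pt}
\noindent\textbf{Origin of $\ln\ln T$:} A prediction $k$ steps ahead moves the input by $O(\rho^k)$. Over $T$ steps, only about $\ln T$ windows can therefore be told apart. The lower bound shows that these windows, although nested, are as hard to compete with as the same number of unrelated policies.

\vspace{4pt}
\noindent\textbf{Choice of $W$:} Subtracting $J^*$ in Theorem~\ref{thm:alg} shows that Algorithm~\ref{alg} meets the dynamic regret bound of \cite{zll} at its best $W$, up to an additive $O(\ln\ln T)$. It needs no information about the prediction errors. Against any fixed window, the additive loss is bounded uniformly in $T$.

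\subsection{Proof Sketch}

The proof of Theorems~\ref{thm:win} and \ref{thm:pol} has four steps. Complete arguments are in the Appendix.

\vspace{4pt}
\noindent\textit{\textbf{Step 1:}} We pass to a stochastic problem with $Q_T=\Pm$. A \textit{random instance} is a finite probability space with a law $\mu$ of full support and a filtration $(\cF_t)_{t\le T}$. It carries weights and disturbances obeying Assumption~\ref{as:bd}. The disturbance $d_t$ is $\cF_{t+1}$-measurable, and $Q_i,R_i$ are $\cF_t$-measurable for $i\le t+\Wb$. Let $u^\mu$ be the adapted input that minimizes $\E J$. For an adapted perturbation $\tilde u$, write
$$J(u^\mu+\tilde u)=J(u^\mu)+2S(\tilde u)+J_0(\tilde u),$$
where $S$ is linear and $J_0$ is a quadratic form.

\begin{lemma}[Variance Bound]\label{lem:var}
There are $W_0,C_0$ such that every random instance with $\Wb\ge W_0$ has $\|u_t^\mu\|\le C$ and, for all adapted $\tilde u$,
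$$\E[S(\tilde u)^2]\le\tfrac12c'\,\E J_0(\tilde u),\qquad c'=c+C_0\Wb^{-1/2}.$$
If all weights are $\cF_1$-measurable, the same holds with $c'=c$.
\end{lemma}

The difficulty is that future weights may depend on past disturbances, whereas \eqref{eq:c} involves deterministic weights only. We cut time into intervals whose weights are already known, and average over the position of the cuts.

\vspace{4pt}
\noindent\textit{\textbf{Step 2:}} The variance bound compares the curvature of the optimal expected cost, as a function of the law, with the curvature of entropy. For one-step losses, such a comparison is known to characterize mixability \cite{erw}. Integrating it gives the following.

\begin{lemma}[Entropy Bound]\label{lem:ent}
In the setting of Lemma~\ref{lem:var}, every law $\nu$ on the same space and every adapted input $u$ satisfy
$$\E_\nu[J(u^\mu)-J(u)]\le c'\,\KL(\nu\|\mu).$$
\end{lemma}

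\noindent\textit{\textbf{Step 3:}} The index of the best policy has entropy at most $\ln N$, an observation used in the same way in \cite{rvr}. So $u^\mu$ has expected regret at most $c'\ln N$. Minimax duality, as in \cite{aabr}, turns this into a bound on every sequence.

\vspace{4pt}
\noindent\textit{\textbf{Step 4:}} For the lower bounds, we repeat a nearly extremal experiment many times. Each policy deviates from the conditional mean by $\pm\varepsilon a_t$, with random signs as in the classical construction \cite{cbl}. Since $\varepsilon$ can be polynomially small in $T$, order $\ln T$ such policies can be encoded in bounded predictions, one for each group of $n$ consecutive lead times.

\section{Scalar Example}

Let all variables be scalar, with $Q_{\min}=Q_{\max}$, $R_{\min}=R_{\max}=R$ and $Q_T=\Pm$. Then $y_t=g\sum_{k\ge0}F^kd_{t+k}$, where the sum stops at the horizon and
$$g=B_u\Pm B_d\,(R+B_u^2\Pm)^{-1/2}.$$

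\begin{prop}\label{prop:scalar}
With $\beta=|F|$,
$$c=\frac{g^2}{(1-\beta)^3}\max_{0\le m\le1}(1-m^2)(2-\beta+\beta m).$$
\end{prop}

For $\beta=0$ this gives $2g^2$, the classical constant for square loss \cite{hkw}. As $\beta\to1$, the maximum tends to $32/27$. The price of information is thus $g^2$ times the cube of the closed-loop time constant, up to an absolute factor.

A \textit{switching rule} picks a window $W_t\le\Wb$ at each step, possibly at random, and applies $\MPC_{W_t}$ at its current state. Such rules are far from optimal.

\begin{prop}\label{prop:switch}
In this scalar setting, let $gF\ne0$ and $\Wb\ge1$. Every switching rule has worst-case expected regret $\Omega(\sqrt T)$ against the best window.
\end{prop}

\section{Conclusion}

For bounded disturbances and predictions, one constant gives the asymptotic minimax regret of online LQR against $N$ policies and, for nondegenerate plants, against the best MPC window. Three questions remain open. We do not have an efficient controller that attains the constant $c$ itself. We have no closed form for $c$ beyond scalar time-invariant problems. Finally, the sharp constant is not determined when the weights are adversarial and the preview $\Wb$ stays bounded.

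\appendix

\subsection{Proof of Propositions \ref{prop:off} and \ref{prop:mpc}}

\begin{proof}[Proof of Proposition~\ref{prop:off}]
(a) The Riccati map is monotone in $(Q_t,R_t,P_{t+1})$, which gives the bounds on $P_t$. The rest follows from
\begin{equation}\label{eq:lyap}
(A-B_uK_t)^\top P_{t+1}(A-B_uK_t)\preceq P_t-Q_t\preceq\rho^2P_t .
\end{equation}
(b) Two solutions with the same weights satisfy
$$P_t-P_t'=(A-B_uK_t)^\top(P_{t+1}-P'_{t+1})(A-B_uK'_t).$$
Iterate this and apply (a).

(c) Use backward induction. The formula for $p_{t+1}$, or the terminal condition if $t+1=r$, gives
\begin{equation}\label{eq:pnext}
p_{t+1}=P_{t+1}(Ax_t+B_uu_t)+h_t^q .
\end{equation}
Substitution in \eqref{eq:kkt} yields \eqref{eq:sol} at time $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mpc}]
(a) Let $P_{i|t}$ be the Riccati matrices planned at time $t$, with $P_{T|T}=Q_T$. Advancing the window either leaves the terminal data unchanged or replaces $\Pm$ by a smaller matrix. Hence $P_{t+1|t+1}\preceq P_{t+1|t}$. By \eqref{eq:lyap}, $x^\top P_{t|t}x$ contracts by $\rho^2$ per step along the unforced closed loop. The forcing terms are bounded by Proposition~\ref{prop:off}(a).

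(b) Follow the trajectory of $\MPC_{W'}$. If $t+W\ge T$, the two control laws agree at time $t$. Otherwise let $r=t+W+1$, and let $x_r,p_r$ be the state and costate in the plan that $\MPC_{W'}$ makes at time $t$. They are bounded, by (a) and Proposition~\ref{prop:off}. On $[t,r)$, this plan satisfies \eqref{eq:kkt} with $P_r=\Pm$ and $q=p_r-\Pm x_r$. By \eqref{eq:sol}, its first input is within $C\rho^W$ of the input that $\MPC_W$ would apply at the same state. By (a), the two closed-loop trajectories stay within $C\rho^W$ of each other. Both are bounded, so the claim follows.
\end{proof}

\subsection{Proof of \eqref{eq:cbound} and Lemma \ref{lem:var}}\label{ap:var}

\begin{proof}[Proof of \eqref{eq:cbound}]
Write $y_t=\sum_kG_{t,k}d_{t+k}$ and $G=\lambda_{\max}(\Pm)^{1/2}\|B_d\|$. Proposition~\ref{prop:off}(a) and $B_u^\top P_{t+1}B_u\preceq H_t$ give $\|G_{t,k}\|\le G\rho^k$. For fixed $k$, the variables $a_t^\top G_{t,k}(d_{t+k}-\E_td_{t+k})$ are orthogonal within each residue class of $t$ modulo $k+1$. So their sum has $L^2$ norm at most $\sqrt{k+1}\,G\rho^k(\E\sum_t\|a_t\|^2)^{1/2}$. Sum over $k$ and use
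$$\Big(\sum_k\sqrt{k+1}\rho^k\Big)^2\le\sum_k\rho^k\sum_k(k+1)\rho^k=(1-\rho)^{-3}.$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $(x_t,u_t)$ be the trajectory of $u^\mu$. Let $\tilde x_1=0$ and $\tilde x_{t+1}=A\tilde x_t+B_u\tilde u_t$, so that $\tilde x_{t+1}$ is $\cF_t$-measurable. Then
$$J_0=\sum_{t<T}\psi_t(\tilde x_t,\tilde u_t)+\tilde x_T^\top\Pm\tilde x_T .$$

\textit{Martingale form.} Define $p_T=\Pm x_T$ and $p_t=Q_tx_t+A^\top\E_tp_{t+1}$. Summation by parts gives
$$S=\sum_{t<T}\Delta_t+\sum_{t<T}\tilde u_t^\top(R_tu_t+B_u^\top\E_tp_{t+1}),$$
where $\Delta_t=\tilde x_{t+1}^\top(p_{t+1}-\E_tp_{t+1})$ are martingale differences. Optimality means that $\E S=0$ for all adapted $\tilde u$. Hence
\begin{equation}\label{eq:skkt}
R_tu_t+B_u^\top\E_tp_{t+1}=0,\qquad \E S^2=\sum_{t<T}\E\Delta_t^2 .
\end{equation}

\textit{Local form.} Put $q_r=p_r-\Pm x_r$, so that $q_T=0$. Let $t<r\le T$ be such that the weights on $[t,r)$ are $\cF_t$-measurable. Form $P,K,H,\Phi,h$ on this interval with terminal matrix $\Pm$. The conditional means $\E_{t+1}(x_i,u_i,p_i)$ satisfy the dynamics and \eqref{eq:kkt} on $[t+1,r)$, with disturbances $\E_{t+1}d_i$ and $q=\E_{t+1}q_r$. As in \eqref{eq:pnext}, and then by \eqref{eq:skkt},
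\begin{align}
p_{t+1}&=P_{t+1}(Ax_t+B_uu_t)+\E_{t+1}h_t^{q_r},\label{eq:loc1}\\
u_t&=-K_tx_t-H_t^{-1}B_u^\top\E_th_t^{q_r}.\label{eq:loc2}
\end{align}

\textit{Boundedness.} Let $\Gamma<\infty$ be the maximum of $\|q_r\|$ over $r\ge2$ and all outcomes. Choose $r=\min\{t+\Wb+1,T\}$. Then $K_t$ is the gain of $\MPC_{\Wb}$, and $\|h_t^{q_r}\|\le C(1+\rho^{\Wb}\Gamma)$. By Proposition~\ref{prop:mpc}(a), \eqref{eq:loc1} and \eqref{eq:loc2}, all $x_t,u_t,p_{t+1}$ obey a bound of the same form. Thus $\Gamma\le C(1+\rho^{\Wb}\Gamma)$. For $\Wb\ge W_0$ with $W_0$ large enough, this gives $\Gamma\le C$ and $\|u_t\|\le C$.

\textit{One interval.} Let $I=[t_0,r)$ have length at most $\Wb$, so that its weights are $\cF_{t_0}$-measurable. Use its matrices, and define the adapted vectors $a_t=H_t^{1/2}(\tilde u_t+K_t\tilde x_t)$. For $s\in I$,
\begin{align*}
\tilde x_{s+1}&=\Phi(s+1,t_0)\tilde x_{t_0}+\xi_{s},\\
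\xi_{s}&=\sum_{t=t_0}^s\Phi(s+1,t+1)B_uH_t^{-1/2}a_t .
\end{align*}
Write $D_s=\E_{s+1}-\E_s$. For $t\le s$, \eqref{eq:hy} gives $D_sh_t=\Phi(s+1,t+1)^\top D_sh_s$, because $d_i$ is $\cF_s$-measurable for $i<s$. Therefore
\begin{equation}\label{eq:mart}
\sum_{t\in I}a_t^\top(y_t-\E_ty_t)=\sum_{s\in I}\xi_s^\top D_sh_s .
\end{equation}
Apply \eqref{eq:c} on each atom of $\cF_{t_0}$, and then complete squares along the Riccati recursion:
\begin{align}
\sum_{s\in I}\E(\xi_s^\top D_sh_s)^2&\le\frac c2\,\E\sum_{t\in I}\|a_t\|^2\notag\\
&\le\frac c2\,\E\Big[\sum_{t\in I}\psi_t(\tilde x_t,\tilde u_t)+\tilde x_r^\top\Pm\tilde x_r\Big].\label{eq:oneint}
\end{align}
By \eqref{eq:loc1}, $\Delta_s=\tilde x_{s+1}^\top D_sh_s^{q_r}$. Hence
\begin{equation}\label{eq:err}
\begin{aligned}
|\Delta_s-\xi_s^\top D_sh_s|\le{}&C\rho^{s-t_0}\|\tilde x_{t_0}\|\\
&+C\,\mathbf 1\{r<T\}\rho^{r-s}\|\tilde x_{s+1}\| .
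\end{aligned}
\end{equation}

\textit{Averaging.} Cut $[1,T)$ at all $r\in(1,T)$ in one residue class modulo $\Wb$. Let $\Lambda_r=\E\sum_{i\le r}\rho^{2(r-i)}\|\tilde x_i\|^2$. Sum \eqref{eq:oneint} and \eqref{eq:err} over the resulting intervals, using $(X+Y)^2\le(1+\epsilon)X^2+2Y^2/\epsilon$ for $0<\epsilon\le1$. There is no error term at time $1$, since $\tilde x_1=0$. There is none at time $T$, since $\tilde x_T^\top\Pm\tilde x_T$ is part of $J_0$. We obtain
$$\E S^2\le(1+\epsilon)\frac c2\,\E J_0+\frac C\epsilon\sum_{\text{cuts }r}\Lambda_r .$$
Since $\sum_{r\le T}\Lambda_r\le C\,\E J_0$, some residue class has $\sum_{\text{cuts}}\Lambda_r\le C\,\E J_0/\Wb$. Taking $\epsilon=\Wb^{-1/2}$ proves the first claim.

If all weights are $\cF_1$-measurable, use the single interval $[1,T)$. Then \eqref{eq:loc2} with $q_T=0$ bounds $u_t$, the error \eqref{eq:err} vanishes, and \eqref{eq:oneint} gives $c'=c$.
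\end{proof}

\subsection{Proof of Lemma \ref{lem:ent} and the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
For $\theta\in[0,1)$, let $\mu_\theta=(1-\theta)\mu+\theta\nu$, with expectation $\E^\theta$. Put $Z=(\nu-\mu)/\mu_\theta$. The optimal input $u^\theta=u^{\mu_\theta}$ solves a positive definite linear system whose coefficients are affine in $\theta$, so it is smooth in $\theta$. Its derivative $\dot u$ is adapted. Let $S_\theta$ be the linear form $S$ at $u^\theta$, and let $b(\theta)=\E^\theta J(u^\theta)$.

Optimality gives $\E^\theta S_\theta(\tilde u)=0$ for all adapted $\tilde u$. Hence
$$b'=(\E_\nu-\E_\mu)J(u^\theta),\qquad b''=2\E^\theta[ZS_\theta(\dot u)].$$
Differentiating the optimality condition and then setting $\tilde u=\dot u$ gives
$$\E^\theta[ZS_\theta(\dot u)]+\E^\theta J_0(\dot u)=0 .$$
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:var} applied to $\mu_\theta$,
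$$\big(\E^\theta J_0(\dot u)\big)^2\le\E^\theta[Z^2]\cdot\tfrac12c'\,\E^\theta J_0(\dot u).$$
Thus $-b''=2\E^\theta J_0(\dot u)\le c'\,\E^\theta Z^2$.

The function $k(\theta)=\KL(\mu_\theta\|\mu)$ has $k(0)=k'(0)=0$ and $k''=\E^\theta Z^2$. Integrating twice,
$$\E^\theta J(u^\mu)-b(\theta)=b(0)+\theta b'(0)-b(\theta)\le c'k(\theta).$$
Use $b(\theta)\le\E^\theta J(u)$ and let $\theta\to1$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:pol}]
A scenario $\omega$ lists all weights, disturbances and competing inputs. Let $\mathcal U$ be the set of maps from histories to the closed ball whose radius is the input bound in Lemma~\ref{lem:var}. It is convex, and compact in the product topology. For each $\omega$, the function
$$\mathcal R(\pi,\omega)=J(\pi,\omega)-\min_jJ(u^j,\omega)$$
is convex and continuous in $\pi\in\mathcal U$, and depends on finitely many coordinates.

Let $\mu$ be a finitely supported law on scenarios. Its support, with the filtration generated by the histories, is a random instance. Extend $u^\mu$ by zero to an element of $\mathcal U$. Let $j^*(\omega)$ be the least index of a best policy, let $\mu_j=\mu(j^*=j)$, and let $\nu_j=\mu(\cdot\mid j^*=j)$ when $\mu_j>0$. Each $u^j$ is adapted, and $\KL(\nu_j\|\mu)=\ln(1/\mu_j)$. Lemma~\ref{lem:ent} gives
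\begin{align*}
\E_\mu\mathcal R(u^\mu,\omega)&=\sum_j\mu_j\E_{\nu_j}[J(u^\mu)-J(u^j)]\\
&\le c'\sum_j\mu_j\ln(1/\mu_j)\le c'\ln N .
\end{align*}
By the convex minimax theorem, every finite set of scenarios admits a $\pi\in\mathcal U$ with $\mathcal R(\pi,\omega)\le c'\ln N$ on that set. The closed sets $\{\pi:\mathcal R(\pi,\omega)\le c'\ln N\}$ thus have the finite intersection property. By compactness, one $\pi$ lies in all of them.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:win}]
The inputs of $\MPC_0,\dots,\MPC_{W_T}$ can be computed online. Apply the controller just obtained to these policies, with the terminal weight $\Pm$. Returning to $Q_T\preceq\Pm$ does not increase its cost, and lowers each $J(\MPC_W)$ by at most $C$. With Proposition~\ref{prop:mpc}(b),
$$\Rw\le\big(c+C_0\Wb^{-1/2}\big)\ln(W_T+1)+C .$$
Finally, $\ln(W_T+1)\le\ln\min\{\Wb,\ln T\}+C$.
\end{proof}

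\subsection{Proof of the Lower Bounds}

Under Assumption~\ref{as:nd}, $B_u^\top(F^\top)^k\Pm B_d\ne0$ for some $k<n$. Take the weights $(Q_{\max},R_{\max})$, one symmetric random disturbance $d_{k+1}$, and a suitable constant $a_1$. This experiment shows that $c>0$. If $c=0$ in Theorem~\ref{thm:pol}, the lower bound is trivial, since a competing policy may play the offline optimum. So assume $c>0$.

\textit{Construction.} Fix an experiment of length $L$, and mark its matrices and targets by hats. Put
$$Z=\sum_ta_t^\top(\hat y_t-\E_t\hat y_t),\quad V=\E Z^2,\quad U=\E\sum_t\|a_t\|^2,$$
and suppose $V>0$. It suffices to prove both lower bounds with $2V/U$ in place of $c$. Constants in $O(\cdot)$ may depend on the experiment.

We make two changes, which preserve $Z$ and do not increase $U$. First, multiply all $d_t$ and $a_t$ by one independent fair sign that is added to $\cF_1$. Then $\E d_t=0$. Second, project $a_t$ orthogonally onto the range of $\hat H_t^{-1/2}B_u^\top$, which contains $\hat y_t$.

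Given an integer $\ell$, let $M=\lfloor(T-1)/(L+\ell)\rfloor$. Run $M$ independent copies of the experiment, called blocks, each followed by $\ell$ \textit{idle} steps. An idle step has weights $(Q_{\max},R_{\max})$ and $d_t=0$. Any remaining steps are idle too. Draw independent fair signs $\sigma_{j,b}$ for $j\le N$ and $b\le M$. Let $\cG_t$ be generated by all these signs, the completed blocks, and the filtration of the current block at time $t$.

Let $y_t$ be the target of Lemma~\ref{lem:formula} for the whole horizon, and let $m_t=\E[y_t\mid\cG_t]$. At idle steps $m_t=0$, because later blocks are centered and independent of $\cG_t$. At a step in a block, Proposition~\ref{prop:off}(a),(b) gives, uniformly,
\begin{equation}\label{eq:close}
y_t=\hat y_t+O(\rho^\ell),\qquad m_t=\E_t\hat y_t+O(\rho^\ell).
\end{equation}
Define policy $j$ through the variable $v_t$ of Lemma~\ref{lem:formula}:
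$$v_t^j=m_t+\varepsilon\sigma_{j,b}a_t\ \text{ in block }b,\qquad \varepsilon=\frac1U\sqrt{\frac{2V\ln N}M},$$
and $v_t^j=0$ at idle steps.

\begin{lemma}\label{lem:low}
Suppose that $N$, $\ell$ and $M/\ln N$ tend to infinity. Uniformly over controllers whose input at time $t$ depends only on $\cG_t$ and on private randomness,
$$\E\big[J(\pi)-\min_jJ(u^j)\big]\ge(2V/U-o(1))\ln N .$$
\end{lemma}

\begin{proof}
Any such controller has $\E\|v_t-y_t\|^2\ge\E\|m_t-y_t\|^2$. Let $Z_b=\sum_{t\in\text{block }b}a_t^\top(y_t-m_t)$ and $S_j=\sum_b\sigma_{j,b}Z_b$. Expanding the squares in Lemma~\ref{lem:formula} bounds the expected regret from below by
\begin{equation}\label{eq:gain}
2\varepsilon\,\E\max_jS_j-\varepsilon^2MU .
\end{equation}
The $Z_b$ are uniformly bounded and independent of the signs. By \eqref{eq:close}, they lie within $O(\rho^\ell)$ of independent copies of $Z$. Hence $s^2=\sum_bZ_b^2$ satisfies $s^2/M\to V$ in probability.

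We use Kolmogorov's converse exponential inequality \cite[Lemma 8.1]{lt}. For every $\delta>0$ there are $z_0,\theta_0>0$ with the following property. If $X$ is a sum of independent centered variables bounded by $K$, with total variance $s^2$, then
$$\Pr(X>zs)\ge e^{-(1+\delta)z^2/2}\quad\text{for }z_0\le z\le\theta_0s/K .$$
Condition on the blocks, suppose $s^2\ge(1-\delta)MV$ with $\delta<1$, and take $z^2=2\ln N/(1+2\delta)$. The range condition holds eventually. The $S_j$ are conditionally independent, so
$$\Pr\big(\max_jS_j\le zs\big)\le\exp\big(-N^{\delta/(1+2\delta)}\big)\to0 .$$
The negative part of $\max_jS_j$ has mean at most $\E|S_1|=O(\sqrt M)$. Since $\delta$ is arbitrary,
$$\E\max_jS_j\ge(1-o(1))\sqrt{2MV\ln N}.$$
Substitution in \eqref{eq:gain} proves the lemma.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:pol}]
Take $\ell=\lfloor\sqrt{T/\ln N}\rfloor$, so that $M/\ln N\to\infty$. The weights are deterministic, and everything else seen by time $t$ is $\cG_t$-measurable. So Lemma~\ref{lem:low} applies to every online controller. The worst-case regret is at least the expected regret.
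\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:win}]
All closed-loop matrices are invertible, since
$$A-B_uK_t=(I+B_uR_t^{-1}B_u^\top P_{t+1})^{-1}A .$$
Let $\gamma=\max\{2,\|F^{-1}\|^n\}$, $\ell=\lceil\ln^2T\rceil$, and
$$N=\min\Big\{\Big\lfloor\frac{\Wb-L}n\Big\rfloor,\Big\lfloor\frac{\ln T}{4\ln\gamma}\Big\rfloor\Big\}.$$
Then $\ln N\sim\ln\min\{\Wb,\ln T\}$, and the hypotheses of Lemma~\ref{lem:low} hold. Put $W^{(j)}=L+jn-1\le\Wb$. For large $T$ we have $W^{(N)}\le\ell/2$ and $\varepsilon\le T^{-1/3}$. We choose predictions that make $\MPC_{W^{(j)}}$ imitate policy $j$, for all $j$ at once.

\textit{Predictions.} At idle steps all predictions are zero. Consider step $t$ of block $b$, with time counted from the start of the block. For $t\le i\le L$, announce $d_{i|t}=\E_td_i$. Reserve the lead times $L+(j-1)n,\dots,L+jn-1$ for index $j$, and stack the predictions at these leads in a vector $f_j$. All other predictions are zero.

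At this step, the window of $\MPC_{W^{(j)}}$ ends in the idle period that follows the block. Since $\Pm$ is a fixed point of the idle Riccati map, this controller uses exactly the hatted matrices. By \eqref{eq:sol}, it applies
$$u_t=-\hat K_tx_t-\hat H_t^{-1/2}\Big(\E_t\hat y_t+\sum_{k\le j}\Psi_{t,k}f_k\Big),$$
where
$$\Psi_{t,k}=\hat H_t^{-1/2}B_u^\top\hat\Phi(L+1,t+1)^\top(F^\top)^{t+(k-1)n}\,\mathcal C$$
and $\mathcal C$ is the controllability matrix of $(F^\top,\Pm B_d)$. The matrix $\mathcal C$ has full row rank, and $a_t$ lies in the range of $\hat H_t^{-1/2}B_u^\top$. With $\sigma_{0,b}=0$, we can therefore solve
$$\Psi_{t,k}f_k=\varepsilon(\sigma_{k,b}-\sigma_{k-1,b})a_t .$$
The least-norm solution has $\|f_k\|=O(\varepsilon\gamma^N)=O(T^{-1/12})$. For large $T$, all predictions thus lie in the unit ball, and they are $\cG_t$-measurable. The sum over $k\le j$ telescopes to $\varepsilon\sigma_{j,b}a_t$.

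\textit{Comparison.} We claim that the variable $v_t$ of $\MPC_{W^{(j)}}$ equals $v_t^j+O(\rho^{\ell/2})$ at every step.
\begin{itemize}
\item In a block, this follows from the formula above, \eqref{eq:close}, Proposition~\ref{prop:off}(b) and the boundedness of the state.
\item In the first $\lfloor\ell/2\rfloor$ idle steps after a block, the window contains only idle steps. So $u_t=-K_{\max}x_t$, while $K_t=K_{\max}+O(\rho^{\ell})$ by Proposition~\ref{prop:off}(b).
\item In the remaining idle steps, the state and input are $O(\rho^{\ell/2})$ by Proposition~\ref{prop:mpc}(a).
\end{itemize}
All $v_t$ and $y_t$ involved are bounded. Lemma~\ref{lem:formula} gives
$$J(\MPC_{W^{(j)}})=J(u^j)+O(T\rho^{\ell/2})=J(u^j)+o(1)$$
uniformly in $j$, and Lemma~\ref{lem:low} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}

\begin{proof}
Write $z_t^W=(x_t^W,u_t^W)$ and $\bar z_t=(\bar x_t,\bar u_t)$. By Proposition~\ref{prop:mpc}, $\|z_t^W\|\le D$ for a constant $D>0$. Choose $\kappa_0,\kappa_1>0$ with $\kappa_0I\preceq\mathrm{diag}(Q_t,R_t)\preceq\kappa_1I$, and assume $\eta\kappa_1D^2\le1$. Let $\langle\cdot\rangle$ denote the average over $W$ under $w_t$. Put
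$$V_t=\langle\|z_t^W-\bar z_t\|^2\rangle,\qquad Y=\psi_t(z_t^W)-\langle\psi_t(z_t^W)\rangle .$$
Then $|\eta Y|\le1$ and $\langle Y^2\rangle\le4\kappa_1^2D^2V_t$. Hence
\begin{equation}\label{eq:mgf}
1\le\langle e^{-\eta Y}\rangle\le1+4\eta^2\kappa_1^2D^2V_t .
\end{equation}

The tracking error $\delta_t=x_t-\bar x_t$ satisfies $\delta_1=0$ and
$$\delta_{t+1}=F\delta_t-[A\ \,B_u]\frac{\langle(e^{-\eta Y}-1)(z_t^W-\bar z_t)\rangle}{\langle e^{-\eta Y}\rangle}.$$
Since $|e^{-\eta Y}-1|\le2\eta|Y|$, the Cauchy--Schwarz inequality bounds the last term by $C\eta V_t$. Thus $\|\delta_t\|\le C$ and $\sum_t\|\delta_t\|\le C\eta\sum_tV_t$. It follows that
$$J(\textup{Alg.~\ref{alg}})\le\sum_{t<T}\psi_t(\bar z_t)+C_1\eta\sum_{t<T}V_t+C,$$
with $C_1$ independent of $\eta$. By strong convexity and \eqref{eq:mgf},
\begin{align*}
\psi_t(\bar z_t)&\le\langle\psi_t(z_t^W)\rangle-\kappa_0V_t\\
&\le-\eta^{-1}\ln\langle e^{-\eta\psi_t(z_t^W)}\rangle+(4\eta\kappa_1^2D^2-\kappa_0)V_t .
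\end{align*}
Choose $\eta$ so that also $\eta(C_1+4\kappa_1^2D^2)\le\kappa_0$. The terms in $V_t$ then have a nonpositive sum, and the logarithms telescope. For $W\le W_T$ we get
$$J(\textup{Alg.~\ref{alg}})\le J(\MPC_W)+2\eta^{-1}\ln(W+2)+C .$$
Since $W_T\le C(1+\ln T)$, this is the claim for $W\le W_T$. Proposition~\ref{prop:mpc}(b) extends it to larger $W$.
\end{proof}

\subsection{Proof of Propositions \ref{prop:scalar} and \ref{prop:switch}}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
If $F<0$, multiply $d_t$ and $a_t$ by $(-1)^t$. So we may assume $F=\beta$. For an experiment, let
$$Y_t=(1-\beta)\sum_{i=t}^L\beta^{i-t}d_i,\quad z_t=\E_tY_t,\quad z_t'=\E_{t+1}Y_t .$$
These lie in $[-1,1]$, and $z'_{t-1}=(1-\beta)d_{t-1}+\beta z_t$. Let $\xi_0=0$ and $\xi_t=\beta\xi_{t-1}+a_t$. By \eqref{eq:mart}, the numerator in \eqref{eq:c} equals $g^2(1-\beta)^{-2}\mathcal N$, where
$$\mathcal N=\E\sum_t\xi_t^2(z_t'^2-z_t^2).$$
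For $m\in[0,1]$, put
$$k=2-\beta+\beta m,\quad\theta=\frac k{1+m},\quad\phi(m)=\frac{(1-m^2)k}{2(1-\beta)} .$$
We must show that $\sup\mathcal N/\E\sum_ta_t^2=\max\phi$. Note that $\theta-\beta=2(1-\beta)/(1+m)$, so $\phi(m)=(1-m)k/(\theta-\beta)$.

\textit{Upper bound.} Shifting an index and dropping a nonpositive term gives
$$\mathcal N\le\E\sum_t\big[\xi_t^2(1-z_t^2)-\xi_{t-1}^2(1-z_{t-1}'^2)\big].$$
Fix $t$ and let $m=|z_t|$. Then $|z'_{t-1}|\le k-1$, so $1-z_{t-1}'^2\ge\beta(1-m)k$. By the Cauchy--Schwarz inequality,
$$\xi_t^2\le\theta\big(\beta\xi_{t-1}^2+a_t^2/(\theta-\beta)\big).$$
The bracket is therefore at most $\phi(m)a_t^2$.

\textit{Lower bound.} Let $m$ maximize $\phi$. Then $m<1$, so $\theta>1$. Fix large integers $L_1,L_2$. Let $\sigma_1,\dots,\sigma_{L_1+1}$ be a Markov chain of signs, generating the filtration, with
\begin{align*}
\E_t\sigma_{t+1}&=m\sigma_t/(k-1)\quad(t<L_1),\\
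\E_{L_1}\sigma_{L_1+1}&=m\sigma_{L_1}/(1-\beta^{L_2}).
\end{align*}
Set $d_t=\sigma_{t+1}$ for $t<L_1$, and $d_t=\sigma_{L_1+1}$ for $L_1\le t\le L=L_1+L_2-1$. Backward induction gives $z_t=m\sigma_t$ for $t\le L_1$. It also gives $|z_t'|=k-1$ for $t<L_1$ and $|z'_{L_1}|=1-\beta^{L_2}$. Choose deterministic $a_t$ so that $\xi_t=\theta^t$ for $1\le t\le L_1$, and $a_t=0$ afterwards. As $L_1,L_2\to\infty$, summing the geometric series gives
$$\frac{\mathcal N}{\sum_ta_t^2}\to\frac{(k-1)^2-m^2+(\theta^2-1)(1-m^2)}{(\theta-\beta)^2}.$$
The numerator equals $(1-m)k(\theta-\beta)$, so the limit is $\phi(m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Let the $d_t$ be independent fair signs. For $t\le T-2$, announce $d_{t|t}=-F/2$ and $d_{t+1|t}=1$. All other predictions are zero. For $t\le T-2$ and at any state, window $0$ yields $v_t=-gF/2$, and every other window yields $v_t=gF/2$.

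The target $y_t$ is centered and independent of the past. By Lemma~\ref{lem:formula}, every switching rule has the same expected cost as each fixed window. Its expected regret is therefore
$$\tfrac12\E|J(\MPC_0)-J(\MPC_1)|=|gF|\;\E\Big|\sum_{t\le T-2}y_t\Big| .$$
In this sum, the coefficient of $d_i$ for $i\le T-2$ is $g(1-F^i)/(1-F)$, whose modulus is at least $|g|(1-\beta)/2$. Khintchine's inequality gives the bound $\Omega(\sqrt T)$.
\end{proof}

\end{document}
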